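# Sharp Detection Limits of the Turing–Good Identities for Bayes Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Good checks validate a Bayes factor program by testing the Turing–Good moment identities at chosen exponents. Their behavior for a correct program is understood. We determine what passing them proves about a program that may be wrong. If the identities hold exactly on a locally finite real set containing $0$ and $1$, the largest possible smooth calibration error is asymptotic to $\pi^2/(16\log S)$, where $S$ is the sum of $\sin\pi t$ over the checked exponents in $(0,1)$. Thus the half order counts most, and exponents outside $[0,1]$ count for nothing. If they hold to tolerance $\delta$ throughout $[0,1]$, the largest error is asymptotic to $\pi^2/(16\log\log(1/\delta))$. Consequently, every valid fixed-tolerance check with real exponents needs a number of draws doubly exponential in $1/\epsilon$ to detect all errors of size $\epsilon$. Complex exponents with real part one half remove the obstruction and keep the half-order variance bound: order $1/\epsilon$ exponents, or order $1/\epsilon^2$ draws, are then necessary and sufficient.

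## 1. Introduction

Let $\mathcal H_1$ and $\mathcal H_2$ be two models with mutually absolutely continuous prior predictive densities $p_1$ and $p_2$. Their Bayes factor $B=p_1/p_2$ obeys the Turing–Good identities (Good, 1985),

$$
\mathbb E_{\mathcal H_2}[B^t]=\mathbb E_{\mathcal H_1}[B^{t-1}].
$$

Sekulovski et al. (2024) turned the cases $t=1,2$ into *Good checks*: one simulates datasets, applies the program $\widehat B$ under scrutiny, and compares the two sides. Okada (2026) proved that $t=\frac12$ is the only real exponent for which both sides have finite variance for every model pair, and recommended a two-sided check at that exponent.

These variances govern false alarms. The value of a passed check depends instead on the wrong programs that also pass. Modrák et al. (2025) showed that the original Good check misses problems that calibration diagnostics find. An obvious remedy is to check more exponents. By uniqueness of Laplace transforms, the identities hold throughout $[0,1]$ exactly when $\widehat B$ is calibrated. This suggests a quantitative question: *how far from calibrated can a program be if it passes the Good checks at a given set of exponents, to a given tolerance?*

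We answer it with sharp constants, in three parts.

1. **Sharp limits for real exponents (Section 2).** Each exponent $t\in(0,1)$ contributes the weight $\sin\pi t$, and total weight $S$ leaves a worst-case error $\sim\pi^2/(16\log S)$. Checking all of $[0,1]$ to tolerance $\delta$ leaves $\sim\pi^2/(16\log\log(1/\delta))$.

2. **Detection at matched cost (Section 3).** With $m$ draws per model, the best distribution-free fixed-tolerance check with real exponents has detection limit $\sim\pi^2/(16\log\log m)$. A closed-form check on the line $\operatorname{Re}t=\frac12$ has limit at most $1/\sqrt{\alpha m}$, with both error probabilities at most $\alpha$.

3. **Exponent design and approximation (Section 4).** The best $k$ complex exponents leave an error of order $1/k+\delta$, and they can be placed on that line. By duality, the real-exponent result is also a Müntz–Jackson theorem with an exact constant.

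The closest analytic work concerns polynomial approximation with the weight $e^{-|x|}$, where degree $k$ gives an error of order $1/\log k$ (Freud et al., 1978; Lubinsky, 2006). Bizeul and Klartag (2025) refined this rate using complex analysis in a strip, and Koehler and Wu (2025) treated general subexponential laws. These results give orders of magnitude for polynomials. We obtain the exact constant, for arbitrary real exponents, including those close to $0$ and $1$. Blaschke products and contours tangent to a boundary are tools from Newman's (1974, 1976) work on Müntz polynomials. The loss of accuracy in analytic continuation along a strip, which causes the second logarithm, is described by Trefethen (2020).

Sections 2–4 prove these results in order, and Section 5 discusses their scope.

## 2. Calibration, Residual Measures, and Sharp Limits for Real Exponents

### 2.1 Setup and basic properties

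A *workflow* consists of a mutually absolutely continuous model pair and a possibly randomized evaluator $\widehat B\in(0,\infty)$. Write $\mathbb E_j$ for expectation under $\mathcal H_j$, and $\nu_j$ for the law of $\log\widehat B$ under $\mathcal H_j$. The population discrepancy is

$$
\Delta(t):=\mathbb E_2[\widehat B^{\,t}]-\mathbb E_1[\widehat B^{\,t-1}].
$$

Any condition on $\Delta(t)$ includes the requirement that both expectations converge absolutely.

Let $\mathcal T$ be the class of workflows that satisfy Turing's identity in both orientations: $\mathbb E_2[\widehat B]=\mathbb E_1[\widehat B^{-1}]=1$. In this class the half-order summands have variance at most one, as they do for an exact evaluator.

A workflow is *calibrated* if $\nu_1(dw)=e^w\nu_2(dw)$. Its outputs are then distributed as the exact Bayes factors of the pair $(\nu_1,\nu_2)$. Calibration is therefore the most that a check based on outputs can establish.

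To measure departures from it, choose a model by a fair coin, let $Y$ indicate $\mathcal H_1$, and let $V=\widehat B/(1+\widehat B)$ be the reported posterior probability. The *smooth calibration error* (Kakade and Foster, 2008) is

$$
\mathrm{CE}:=\sup_{f\in\mathcal F}\mathbb E[f(V)(V-Y)],
$$

where $\mathcal F$ is the set of $1$-Lipschitz maps $[0,1]\to[-1,1]$. Up to a factor of two, it equals the least mean absolute change in $V$, over all couplings, that gives a calibrated forecast (Błasiok et al., 2023). Our object of study is

$$
\mathcal E(T,\delta):=\sup\{\mathrm{CE}:\ \text{workflow in }\mathcal T,\ \ |\Delta(t)|\le\delta\text{ for all }t\in T\}.
$$

Both $\Delta$ and $\mathrm{CE}$ depend only on the *residual measure* $\sigma:=e^{w/2}\nu_2-e^{-w/2}\nu_1$. With $v(w):=e^w/(1+e^w)$,

$$
\Delta(\tfrac12+z)=F(z):=\int e^{zw}\,\sigma(dw),
\qquad
\mathrm{CE}=\sup_{f\in\mathcal F}\int\frac{f(v(w))}{4\cosh(w/2)}\,\sigma(dw).
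\tag{1}
$$

We use (1) to define the transform $F$ and the error $\mathrm{CE}(\sigma)$ of any real signed measure with

$$
\|\sigma\|:=\max_\pm\int e^{\pm w/2}\,d|\sigma|<\infty.
$$

Note that $|\mathrm{CE}(\sigma)-\mathrm{CE}(\sigma')|\le\|\sigma-\sigma'\|/4$. Throughout, $z=x+i\xi$, and $C,c$ are positive absolute constants.

**Lemma 2.1 (Which residual measures occur).**

*(i) Every workflow in $\mathcal T$ has $\|\sigma\|\le2$ and $F(\pm\frac12)=0$.*

*(ii) Every $\sigma=\sigma^+-\sigma^-$ with $\|\sigma\|<2$ and $F(\pm\frac12)=0$ is the residual measure of a workflow in $\mathcal T$. For this workflow, $\Delta(\frac12+z)$ is defined whenever $\int e^{xw}d|\sigma|<\infty$, and*

$$
\mathbb E_2[\widehat B^{1/2}]\ge\sigma^+(\mathbb R),\qquad \mathbb E_1[\widehat B^{-1/2}]\ge\sigma^-(\mathbb R).
$$

*Proof.* For (i), we have $\int e^{w/2}d|\sigma|\le\mathbb E_2[\widehat B]+1=2$ and $F(\frac12)=\mathbb E_2[\widehat B]-1=0$. The other sign is symmetric.

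For (ii), the conditions give $\beta_\pm:=\int e^{\pm w/2}d\sigma^+=\int e^{\pm w/2}d\sigma^-<1$. Choose $\epsilon>0$ with $(1+2\epsilon)\beta_\pm<1$. Then choose $a>0$ and $w_0$ with $ae^{\pm w_0/2}=1-(1+2\epsilon)\beta_\pm$. Put $\lambda=\epsilon|\sigma|+a\delta_{w_0}$ and

$$
\nu_2=e^{-w/2}(\sigma^++\lambda),\qquad \nu_1=e^{w/2}(\sigma^-+\lambda).
$$

These are probability measures, both equivalent to $\lambda$. Use them as the two models on $\mathbb R$, with $\widehat B(w)=e^w$. All the claims follow by substitution. ∎

**Lemma 2.2 (Exponents outside the unit interval add nothing).**
*If $T\subset\mathbb R$ has finitely many points in each bounded interval, then $\mathcal E(T,0)=\mathcal E(T\cap(0,1),0)$.*

*Proof.* Let $Z=(T\cup\{0,1\})-\frac12$ and $Z_0=Z\cap[-\frac12,\frac12]$. Suppose that $\|\sigma\|\le2$ and $F=0$ on $Z_0$. By rescaling and Lemma 2.1, it suffices to approximate $\sigma$ in norm by measures whose transforms converge absolutely and vanish on $Z$.

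Distinct exponentials are linearly independent. Hence, for finite $A\subset\mathbb R$ and $z\in A$, some finitely supported measure $\theta_{A,z}$ has transform $1$ at $z$ and $0$ on $A\setminus\{z\}$. Restrict $\sigma$ to a long bounded interval, and restore the zeros on $Z_0$ by adding small multiples of the $\theta_{Z_0,z}$. This gives a compactly supported approximation.

List $Z\setminus Z_0$ as $z_1,z_2,\dots$ with $|z_i|$ nondecreasing, and let $Z_i=Z_0\cup\{z_1,\dots,z_i\}$. Then $z_i$ is the largest or the smallest point of $Z_i$. Translate $\theta_{Z_i,z_i}$ by $y$ and multiply it by $e^{-z_iy}$. Its transform on $Z_i$ is unchanged. For $z\in Z_{i-1}$, the integral of $e^{zw}$ against its total variation is proportional to $e^{(z-z_i)y}$, which tends to zero as $z_iy\to\infty$.

At step $i$, add the multiple of this measure that cancels the current transform at $z_i$. Choose $y$ so that all these integrals for the added measure are at most $\epsilon2^{-i}$. The resulting series has the required properties and changes the measure by at most $\epsilon$ in norm. ∎

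In particular, all the integer-order identities together certify no more than Turing's two.

### 2.2 Upper bounds from analytic continuation

For $T$ as in Lemma 2.2, define its *weight*

$$
S(T):=\sum_{t\in T\cap(0,1)}\sin\pi t.
$$

The next lemma shows that real exponents control the Fourier transform of $\sigma$ up to a frequency of about $\pi^{-1}\log S$.

**Lemma 2.3 (Suppression of low frequencies).**
*Suppose that $\int\cosh(w/2)\,d|\sigma|\le2$. Then*

$$
|F(i\xi)|\le4\exp(-S/\cosh\pi\xi)\qquad(\xi\in\mathbb R)
\tag{2}
$$

*in each of the following cases.*

*(a) $F(t-\frac12)=0$ for all $t\in T\cap(0,1)$, and $S=S(T)$.*

*(b) $|F|\le\delta<4$ on $[-a,a]$, where $0<a<\frac12$, and $S=\frac2\pi\sin(\pi a)\log(4/\delta)$.*

*Proof.* The function $F$ is analytic and bounded by $4$ in the strip $|x|<\frac12$.

(a) Write $z_j=t_j-\frac12$ and $u_j=\sin\pi t_j$. The function

$$
b_j(z)=\frac{\sin(\pi(z-z_j)/2)}{\cos(\pi(z+z_j)/2)}
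$$

maps the strip conformally onto the unit disc and vanishes at $z_j$. Schwarz's lemma gives $|F|\le4\prod_j|b_j|$. Finally,

$$
|b_j(i\xi)|^2=\frac{\cosh\pi\xi-u_j}{\cosh\pi\xi+u_j}\le\exp(-2u_j/\cosh\pi\xi).
$$

(b) By conjugation and continuity, assume $\xi>0$. The map $z\mapsto\sin\pi z$ sends the upper half of the strip onto the upper half-plane. The harmonic measure of $[-a,a]$ seen from $i\xi$ is therefore

$$
\omega=\frac2\pi\arctan\frac{\sin\pi a}{\sinh\pi\xi}\ge\frac{2\sin\pi a}{\pi\cosh\pi\xi}.
$$

The maximum principle for $\log|F|$ gives $|F(i\xi)|\le\delta^\omega4^{1-\omega}$. ∎

We use two classical facts.

- If $g$ is bounded and $K$-Lipschitz on $\mathbb R$, and $\tau>0$, some entire function $G$ of exponential type at most $\tau$ satisfies $\sup_{\mathbb R}|g-G|\le\pi K/(2\tau)$. This is the Favard–Akhiezer–Krein theorem (Akhiezer, 1956, Chapter V).
- If $G$ has exponential type at most $\tau$ and is bounded by $\|G\|_\infty$ on $\mathbb R$, then $|G(w+iy)|\le e^{\tau|y|}\|G\|_\infty$ (Boas, 1954, Chapter 6).

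For such a $G$, put $\psi(w)=G(w)/(4\cosh(w/2))$ and $\widehat\psi(\xi)=\int\psi(w)e^{-i\xi w}dw$. The function $\psi$ has no poles in $|\operatorname{Im}w|<\pi$. Moving the contour to $\operatorname{Im}w=\mp2$ gives

$$
|\widehat\psi(\xi)|\le C\|G\|_\infty\min\{1,e^{-2(|\xi|-\tau)}\}.
\tag{3}
$$

**Proposition 2.4 (Upper bound).**
*If $|\sigma|(\mathbb R)\le2$ and (2) holds, then, as $S\to\infty$,*

$$
\mathrm{CE}(\sigma)\le\frac{\pi^2}{16\log S}\Bigl(1+O\Bigl(\frac{\log\log S}{\log S}\Bigr)\Bigr).
$$

*Proof.* Let $L=\pi^{-1}\log S$ and $\tau=L-2\log L$. For $f\in\mathcal F$, the function $g=f\circ v$ is $\frac14$-Lipschitz. Choose $G$ of type at most $\tau$ with $|g-G|\le\pi/(8\tau)$. Then

$$
\int\frac{|g-G|}{4\cosh(w/2)}\,d|\sigma|\le\frac{\pi}{16\tau}.
$$

The rest of the integral in (1) is

$$
\int\psi\,d\sigma=\frac1{2\pi}\int\widehat\psi(\xi)F(i\xi)\,d\xi.
$$

On $|\xi|\le L-\log L$, inequality (2) gives $|F(i\xi)|\le4\exp(-L^\pi)$. On the complement, (3) shows that $|\widehat\psi|$ has integral $O(L^{-2})$. Hence $\mathrm{CE}(\sigma)\le\pi/(16\tau)+O(L^{-2})$. ∎

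### 2.3 Extremal workflows

The extremal evaluator mostly reports log Bayes factors near zero, on a lattice of spacing about $\pi^2/\log S$. It therefore claims almost no evidence, although the parity of the lattice point nearly reveals the true model. A small correction then hides this behavior from the checks.

Write $u=u(z)=\cos\pi z$, and let $M$ be either of the functions

$$
M(z)=\prod_{j=1}^k\frac{u-u_j}{u+u_j}\quad\Bigl(0<u_j\le1,\ \sum_ju_j=S\Bigr),
\qquad\quad
M(z)=e^{-2S/u}.
\tag{4}
$$

**Proposition 2.5 (Lower bound).**
*For large $S$ and any $M$ in (4), there is a workflow in $\mathcal T$ such that $|\Delta(\frac12+z)|\le3|M(z)|$ for $|x|<\frac12$, and*

$$
\mathrm{CE}\ge\frac{(1-o(1))\pi^2}{16\log S},\qquad
\mathbb E_2[\widehat B^{1/2}]=1-o(1),\qquad
\mathbb E_1[\widehat B^{-1/2}]=1-o(1).
$$

*The $o(1)$ terms tend to zero as $S\to\infty$, uniformly in $M$.*

*Proof.* Fix $\eta\in(0,\frac12)$, and set

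$$
L=\frac{\log S}{\pi},\qquad h=\frac{\pi}{(1+2\eta)L},\qquad n=\lceil L^{3/2}\rceil,\qquad c_h=\cosh\frac h2.
$$

These choices give both $nh^2\to0$ and $n/L\to\infty$.

*Step 1: an alternating lattice measure.* Define a convolution power and its transform by

$$
\sigma_0=2\Bigl(\frac{c_h\delta_0-\frac12\delta_h-\frac12\delta_{-h}}{c_h+1}\Bigr)^{*n},
\qquad
F_0(z)=2\Bigl(\frac{c_h-\cosh hz}{c_h+1}\Bigr)^n.
$$

The atom at $jh$ has sign $(-1)^j$. Thus $|\sigma_0|/2$ is the law of a sum of $n$ independent symmetric variables with values in $\{0,\pm h\}$. It follows that

$$
\|\sigma_0\|=2\Bigl(\frac{2c_h}{c_h+1}\Bigr)^n\to2,\qquad
|\sigma_0|(\{|w|>2\eta\})\to0,\qquad
\sigma_0^\pm(\mathbb R)=1\pm\frac{F_0(0)}2\to1.
\tag{5}
$$

To bound $F_0$, use

$$
c_h-\cosh hz=-2\sinh\frac{h(z+\frac12)}2\,\sinh\frac{h(z-\frac12)}2
\tag{6}
$$

and $|\sinh(a+ib)|^2=\sinh^2a+\sin^2b$. For large $S$, these give

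$$
|F_0(z)|\le2\{\sin^2(h\xi/2)+h^2\}^n\le3\qquad(|x|\le\tfrac34).
\tag{7}
$$

*Step 2: bounds for $M$ beyond the strip.* Put

$$
q(\xi)=\frac{\sinh^2\pi\xi}{\cosh\pi\xi},\qquad
d(\xi)=\frac{q(\xi)}{4(q(\xi)+S)},\qquad
\Omega=\{|x|\le\tfrac12+d(\xi)\}.
$$

Then $0\le d\le\frac14$. Also $|d'|\le C$, because $|q'|\le\pi(q+2)$.

If $|x|\le\frac12$ and $z\ne\pm\frac12$, then $\operatorname{Re}u\ge0$ and $u\neq0$, so $|M|\le1$. If $|x|=\frac12+y$ with $0<y\le d(\xi)$, then $\operatorname{Im}u\ne0$ and

$$
\kappa:=\frac{|\operatorname{Re}u|}{(\operatorname{Im}u)^2}
=\frac{\sin\pi y}{q(\xi)\cos^2\pi y}\le\frac{2\pi d(\xi)}{q(\xi)}\le\frac\pi{2S}.
$$

We have $|(u-u_j)/(u+u_j)|^2\le1+4u_j\kappa$ and $|e^{-2S/u}|\le e^{2S\kappa}$. Hence, in both cases of (4), $M$ is analytic and bounded by $e^\pi$ on $\Omega\setminus\{\pm\frac12\}$.

When $|u|\ge2S$, both cases also satisfy $|M-1|\le e^{4S/|u|}-1$. Since $|u|\ge|\sinh\pi\xi|$, we obtain

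$$
|M(z)-1|\le C\min\{1,Se^{-\pi|\xi|}\}\qquad(z\in\Omega\setminus\{\pm\tfrac12\}).
\tag{8}
$$

*Step 3: a small correction.* Let $\Theta=F_0\cdot(M-1)$, with $\Theta(\pm\frac12)=0$. This function is analytic inside $\Omega$. It is continuous on $\Omega$ because $F_0(\pm\frac12)=0$, and it decays exponentially in $|\xi|$. Define the real, even function

$$
\theta(w)=\frac1{2\pi i}\int_{\operatorname{Re}z=0}\Theta(z)e^{-zw}\,dz.
$$

For $w>0$, move the contour to the right boundary $z(\xi)=\frac12+d(\xi)+i\xi$. This gives

$$
e^{w/2}|\theta(w)|\le C\int|\Theta(z(\xi))|\,e^{-d(\xi)w}\,d\xi.
$$

Integrating in $w$ and using evenness,

$$
\int e^{|w|/2}|\theta(w)|\,dw\le C\int|\Theta(z(\xi))|\Bigl(1+\frac S{q(\xi)}\Bigr)d\xi.
\tag{9}
$$

We split the last integral into three ranges.

- On $|\xi|\le1$, we have $q\ge c\xi^2$ and $|z(\xi)-\frac12|\le C|\xi|$. By (6), $|F_0|\le2(Ch^2|\xi|)^n\le2h^n\xi^2$. The contribution is at most $CSh^n$.
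- On $1<|\xi|\le(1+\eta)L$, we have $q\ge c$ and $h|\xi|/2\le\frac\pi2\frac{1+\eta}{1+2\eta}$. By (7), $|F_0|\le2\gamma^n$ for some $\gamma=\gamma(\eta)<1$. The contribution is at most $CSL\gamma^n$.
- On $|\xi|>(1+\eta)L$, we have $q\ge cS$. By (7) and (8), the contribution is at most $CS^{-\eta}$.

All three bounds tend to zero, since $S=e^{\pi L}$ and $n/L\to\infty$. Hence $\|\theta(w)\,dw\|\to0$.

By Fourier inversion, the transform of $\theta$ equals $\Theta$ on the imaginary axis. By (9), analyticity and continuity, the equality extends to $|x|\le\frac12$. Thus $\sigma_1=\sigma_0+\theta(w)\,dw$ has transform $F_0M$ in the open strip and $0$ at $\pm\frac12$.

*Step 4: the calibration error.* Let $\Lambda$ be the piecewise linear function with nodes $\Lambda(jh)=(-1)^jh/2$. Put $g=\frac14\operatorname{sech}^2(\eta)\,\Lambda$ on $[-2\eta,2\eta]$, and extend $g$ continuously by constants. Since $v'(w)=\frac14\operatorname{sech}^2(w/2)$, we have $g=f\circ v$ for some $f\in\mathcal F$.

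On $[-2\eta,2\eta]$ the signs of $g$ match the atoms of $\sigma_0$, and everywhere $|g|\le h/8$. By (5) and Step 3,

$$
\mathrm{CE}(\sigma_1)\ge\frac h{16}\{\operatorname{sech}^3\eta-o(1)\}
=\frac{\pi^2}{16\log S}\cdot\frac{\operatorname{sech}^3\eta-o(1)}{1+2\eta}.
$$

Shrink $\sigma_1$ by a factor tending to one so that its norm is below $2$, and apply Lemma 2.1(ii). The bound on $\Delta$ follows from (7). The half-order means are at least $1-o(1)$ by (5), and at most $1$ by Jensen's inequality.

All the estimates depend only on $S$ and $\eta$. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎

### 2.4 What real exponents certify

**Theorem 2.6 (Sharp logarithmic and doubly logarithmic limits).**

*(i) (Exact identities.) Uniformly over sets $T\subset\mathbb R$ with finitely many points in each bounded interval,*

$$
\mathcal E(T,0)\sim\frac{\pi^2}{16\log S(T)}\qquad\text{as }S(T)\to\infty.
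$$

*In particular, the infimum of $\mathcal E(T,0)$ over sets of $k$ real exponents is asymptotic to $\pi^2/(16\log k)$.*

*(ii) (Identities to a tolerance.) If $T\subset[0,1]$ contains a neighborhood of $\frac12$, then*

$$
\mathcal E(T,\delta)\sim\frac{\pi^2}{16\log\log(1/\delta)}\qquad\text{as }\delta\to0.
$$

*Proof.* Both upper bounds follow from Lemma 2.1(i), Lemma 2.3 and Proposition 2.4.

For the lower bound in (i), Lemma 2.2 lets us assume $T=\{t_1,\dots,t_k\}\subset(0,1)$. Apply Proposition 2.5 to the product in (4), with $u_j=\sin\pi t_j$. This product vanishes at each $t_j-\frac12$.

The statement about $k$ exponents follows because $S(T)\le k$, while $S(T)\ge k/2$ for exponents near $\frac12$. A set with small weight can first be enlarged by $k$ such exponents, which can only decrease $\mathcal E$.

For (ii), apply Proposition 2.5 to $M=e^{-2S/u}$ with $S=\frac12\log(3/\delta)$. On the real segment $(-\frac12,\frac12)$ we have $0<u\le1$, so $|\Delta|\le3e^{-2S}=\delta$. ∎

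**Remark 2.7 (Another distinction of the half order).** The weight $\sin\pi t$ is uniquely maximized at $t=\frac12$. The exponent that Okada (2026) selects by its variance is thus also the one that contributes most to $S(T)$.

## 3. Good checks: detection limits at matched cost

### 3.1 Motivation: a large error that real exponents miss

The effect is already visible at ordinary scales. The following example adapts Stieltjes's (1894) lognormal construction. Let $\phi_\mu$ be the $N(\mu,4)$ density, let $0\le a<1$, and take

$$
p_1(w)=\phi_2(w)(1+a\sin\pi w),\qquad
p_2(w)=\phi_{-2}(w)(1-a\sin\pi w),\qquad
\widehat B(w)=e^w.
$$

For $a=0.9$, the reported Bayes factor is wrong by factors up to $19$ in either direction. Gaussian integration gives, for every complex $t$,

$$
\Delta(t)=-2a\,e^{-2\pi^2}e^{2t(t-1)}\sin4\pi t.
$$

The half-order identity and every integer-order identity hold exactly. At any real $t$, the discrepancy is below $5\times10^{-9}\,e^{2t(t-1)}$, while its one-draw estimate has standard deviation above $1.8\,e^{2t(t-1)}$. More than $10^{17}$ draws are needed before the discrepancy reaches one standard error. Yet $|\Delta(\frac12+i\pi)|\approx0.55$.

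### 3.2 The budget required by real exponents

Let $\widehat B_{j1},\dots,\widehat B_{jm}$ be independent outputs under $\mathcal H_j$, with the two samples independent, and put

$$
\widehat\Delta(t)=\frac1m\sum_{i=1}^m\widehat B_{2i}^{\,t}-\frac1m\sum_{i=1}^m\widehat B_{1i}^{\,t-1}.
$$

A *real-exponent check* consists of any set $T_m\subset\mathbb R$ and finite nonrandom tolerances $\varepsilon_m(t)$. It flags the workflow if $|\widehat\Delta(t)|>\varepsilon_m(t)$ for some $t\in T_m$. It has *level* $\alpha$ if, for every model pair, it flags the exact evaluator with probability at most $\alpha$.

**Lemma 3.1 (Fluctuations, uniformly in the exponent).**
*For a workflow in $\mathcal T$, let $s_1^2=2-2\mathbb E_1[\widehat B^{-1/2}]$ and $s_2^2=2-2\mathbb E_2[\widehat B^{1/2}]$. If $m\ge4$, then*

$$
\mathbb E\sup_{0\le t\le1}m^{\min(t,1-t)}|\widehat\Delta(t)-\Delta(t)|\le28(s_1+s_2)\le80.
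$$

*Proof.* It suffices to treat $U=\widehat B$ under $\mathcal H_2$. The other side uses $U=1/\widehat B$ and the exponent $1-t$. Let $g=\sqrt U-1$, so that $\mathbb E g^2=s^2\le2$ with $s=s_2$. Write $\mathbb G$ for the sample mean minus the expectation, and let $R=\sup_I|\mathbb G(g\mathbf 1_{U\in I})|$, with the supremum over intervals.

Symmetrize with random signs and sort the sample. Each interval sum is then a difference of two partial sums, so Doob's $L^2$ inequality gives $\mathbb ER\le8s/\sqrt m$. Integrating over superlevel sets gives $|\mathbb G(g\,r(U))|\le KR$ whenever $0\le r\le K$ and the superlevel sets of $r$ are intervals.

Write $U^t-1=g\,r_t(U)$, where $r_t$ is the secant slope of $y\mapsto y^{2t}$ between $1$ and $\sqrt U$.

- For $t\le\frac12$, the function $r_t$ is nonincreasing with values in $[0,1]$. Thus $m^t|\mathbb G(U^t)|\le\sqrt m\,R$.
- For $t\ge\frac12$, it is nondecreasing and at most $2m^{t-1/2}$ on $\{U\le m\}$. This event contributes at most $2\sqrt m\,R$ to $m^{1-t}|\mathbb G(U^t-1)|$. On $\{U>m\}$ we have $0\le m^{1-t}(U^t-1)\le U\le4g^2$, which adds at most $8s^2$ to the expected supremum.

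The total is at most $16s+8s^2\le28s$. ∎

**Theorem 3.2 (Doubly exponential cost of real exponents).**

*(i) (No check does better.) For any sequence of real-exponent checks of level $\frac13$, there are workflows in $\mathcal T$ that are flagged with probability tending to zero and have*

$$
\mathrm{CE}\ge\frac{(1-o(1))\pi^2}{16\log\log m}.
$$

*(ii) (Attainment.) Fix $\alpha\in(0,1)$ and let $m\ge4$. The check with $T_m=[0,1]$ and $\varepsilon_m(t)=(80/\alpha)\,m^{-\min(t,1-t)}$ has level $\alpha$. With probability at least $1-\alpha$, it flags any workflow in $\mathcal T$ whose error exceeds a threshold asymptotic to $\pi^2/(16\log\log m)$.*

*Proof.* (i) We first find which tolerances are compatible with the level. For $b>1$, consider the two-point pair with

$$
\mathbb P_1(B=b)=\tfrac12,\qquad \mathbb P_2(B=b)=\tfrac1{2b}.
$$

The other value of $B$ is $b/(2b-1)<1$.

*Case $t>1$.* Let $b\to\infty$. With probability tending to $1-2^{-m}$, the value $b$ occurs in the $\mathcal H_1$ sample but not in the $\mathcal H_2$ sample. Then $\widehat\Delta(t)\le1-b^{t-1}/m$, so no finite tolerance has level $\frac13$.

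*Case $\frac12\le t\le1$.* Take $b=m\ge4$. The number of occurrences of $b$ under $\mathcal H_2$ is $\mathrm{Binomial}(m,\frac1{2m})$, whose largest atom is at most $e^{-1/2}<\frac23$. Each occurrence increases $\widehat\Delta(t)$ by at least $m^{t-1}/2$. If $\varepsilon_m(t)<m^{t-1}/4$, then, given the $\mathcal H_1$ sample, at most one count is accepted. This again violates the level.

Exchanging the models replaces $\widehat\Delta(t)$ by $-\widehat\Delta(1-t)$. Therefore

$$
T_m\subset[0,1]\qquad\text{and}\qquad\varepsilon_m(t)\ge\tfrac14m^{-\min(t,1-t)}.
$$

Now use Proposition 2.5 with $M=e^{-2S/u}$ and $S=\log m$. The workflow has the stated error, satisfies $|\Delta|\le3m^{-2}$ on $[0,1]$, and has $s_1+s_2\to0$. By Lemma 3.1, $\sup_{0\le t\le 1} m^{\min(t,1-t)}|\widehat\Delta(t)|\to0$ in probability.

(ii) By Lemma 3.1 and Markov's inequality, $|\widehat\Delta-\Delta|\le\varepsilon_m$ throughout $[0,1]$ with probability at least $1-\alpha$. This gives the level. If

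$$
\mathrm{CE}>\mathcal E\bigl([\tfrac14,\tfrac34],\,160\,m^{-1/4}/\alpha\bigr),
$$

then $|\Delta(t)|>2\varepsilon_m(t)$ for some $t$, and the workflow is flagged on the same event. Theorem 2.6(ii) evaluates this threshold. ∎

### 3.3 Practical implementation: a check on the half-order line

Since $|\widehat B^{1/2+i\xi}|=\widehat B^{1/2}$, the half-order variance bound holds along a whole line. For every workflow in $\mathcal T$ and every real $\xi$,

$$
\mathbb E\bigl|\widehat\Delta(\tfrac12+i\xi)-\Delta(\tfrac12+i\xi)\bigr|^2\le2/m.
\tag{10}
$$

We combine these exponents through the norm

$$
\|\Delta\|_*^2:=\frac1{2\pi}\int\frac{|\Delta(\frac12+i\xi)|^2}{\frac14+\xi^2}\,d\xi.
$$

The weight is a Cauchy density with characteristic function $e^{-|w|/2}$. Moreover, $e^{(w+w')/2}e^{-|w-w'|/2}=\min(e^w,e^{w'})$. Expanding the square therefore gives a closed form for $Q:=\|\widehat\Delta\|_*$.

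> **Algorithm 1: Good check on the half-order line.**
>
> **Input:** simulators for both models, an evaluator, a budget $m$ and a level $\alpha$.
>
> **Step 1.** Evaluate $m$ datasets from each model, giving outputs $b_1,\dots,b_{2m}$.
>
> **Step 2.** Set $a_i=1/m$ for draws from $\mathcal H_2$, and $a_i=-1/(mb_i)$ for draws from $\mathcal H_1$.
>
> **Step 3.** Compute $Q^2=\sum_{i,j}a_ia_j\min(b_i,b_j)$.
>
> **Step 4.** Flag the workflow if $Q^2>2/(\alpha m)$.

This is a log-odds variant of the kernel calibration statistic of Kumar et al. (2018). The argument below parallels the analysis of the Laplace kernel by Błasiok et al. (2023).

**Proposition 3.3 (Parametric detection rate).**
*Algorithm 1 has level $\alpha$. It flags any workflow in $\mathcal T$ having $\mathrm{CE}>1/\sqrt{\alpha m}$ with probability at least $1-\alpha$.*

*Proof.* By (10) and Markov's inequality, $\|\widehat\Delta-\Delta\|_*^2\le2/(\alpha m)$ with probability at least $1-\alpha$. Both claims follow once we show that $\mathrm{CE}\le\|\Delta\|_*/\sqrt8$.

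For $f\in\mathcal F$, let $\varphi(w)=\frac14f(v(w))\operatorname{sech}(w/2)$. Then $|\varphi|\le\frac14\operatorname{sech}(w/2)$ and $|\varphi'|\le\frac18\operatorname{sech}(w/2)$. Parseval's identity and the Cauchy–Schwarz inequality give

$$
\Bigl(\int\varphi\,d\sigma\Bigr)^2\le\|\Delta\|_*^2\int\bigl(\varphi'^2+\tfrac14\varphi^2\bigr)\,dw\le\tfrac18\|\Delta\|_*^2.\qquad∎
$$

No test improves on the order $m^{-1/2}$. In Section 3.1, $\mathrm{CE}$ is proportional to $a$, while the $\chi^2$ divergence per draw from the exact workflow $a=0$ is at most $a^2$. For $a=0.9$, that example has $\|\Delta\|_*^2>0.008$. Algorithm 1 with $\alpha=0.05$ therefore flags it with probability at least $0.95$ at $m=20{,}000$.

## 4. Broader implications for exponent design and approximation

### 4.1 Optimal sets of complex exponents

**Theorem 4.1 (The half-order line is rate-optimal).**
*Let $k\ge1$ and $0\le\delta\le1$.*

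*(i) (Lower bound.) Every set $T$ of at most $k$ exponents with $0\le\operatorname{Re}t\le1$ satisfies $\mathcal E(T,\delta)\ge c(1/k+\delta)$.*

*(ii) (Attainment.) Some set $T$ of at most $k$ exponents with $\operatorname{Re}t=\frac12$, not depending on $\delta$, satisfies $\mathcal E(T,\delta)\le C(1/k+\delta)$.*

*Proof.* (i) Requiring $\Delta=0$ on $T\cup\{0,1\}$ imposes at most $2k+2$ real linear conditions on $\sigma$. There is therefore a solution with $|\sigma|(\mathbb R)=1$ supported on $2k+3$ equally spaced points spanning $[-1,1]$. Its norm is at most $e^{1/2}<2$. Some $f\in\mathcal F$ takes the values $\pm c/k$ at the corresponding points, with the signs of $\sigma$. Lemma 2.1 gives $\mathcal E(T,0)\ge c/k$.

Next fix any $\sigma_*$ with $\|\sigma_*\|=1$ whose transform vanishes at $\pm\frac12$. The transform of $\delta\sigma_*$ is bounded by $\delta$ on the strip, so $\mathcal E(T,\delta)\ge\delta\,\mathrm{CE}(\sigma_*)=c\delta$.

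(ii) For an integer $J\ge1$ and $0\le j\le J$, put $\ell_j=4(J-j+1)$ and $\xi_{jl}=2\pi l/\ell_j$. Let

$$
T=\{\tfrac12+i\xi_{jl}:\ 0\le j\le J,\ l\in\mathbb Z,\ |\xi_{jl}|\le2^j+J\}.
$$

Then $|T|\le C\sum_j(2^j+J)\ell_j\le C2^J$. Since always $\mathrm{CE}\le\frac12$, it suffices to show that $\mathcal E(T,\delta)\le C(2^{-J}+\delta)$.

Given $f\in\mathcal F$, choose $G_j$ of type at most $2^j$ with $|f\circ v-G_j|\le C2^{-j}$, and set $G_{-1}=0$. Put $\psi_j=(G_j-G_{j-1})/(4\cosh(w/2))$, so that $|\psi_j|\le C2^{-j}e^{-|w|/2}$. The integral in (1) equals $\sum_{j=0}^J\int\psi_j\,d\sigma+O(2^{-J})$.

Periodize each piece:

$$
\Psi_j(w):=\sum_{r\in\mathbb Z}\psi_j(w+r\ell_j)=\sum_{l}c_{jl}e^{i\xi_{jl}w},
\qquad c_{jl}=\widehat\psi_j(\xi_{jl})/\ell_j.
$$

We have $|\Psi_j-\psi_j|\le C2^{-j}e^{-\ell_j/2}e^{|w|/2}$. As $\|\sigma\|\le2$, replacing every $\psi_j$ by $\Psi_j$ costs at most $C\sum_j2^{-j}e^{-2(J-j)}\le C2^{-J}$.

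By (3), for all $y\ge0$,

$$
\sum_{|\xi_{jl}|>2^j+y}|c_{jl}|\le C2^{-j}e^{-2y}.
\tag{11}
$$

Also $\sum_l|c_{jl}|^2=\ell_j^{-1}\int_0^{\ell_j}|\Psi_j|^2\le C4^{-j}/\ell_j$. At most $C2^j\ell_j$ indices have $|\xi_{jl}|\le2^j$. Cauchy–Schwarz and (11) therefore give $\sum_l|c_{jl}|\le C2^{-j/2}$.

Finally, $|\Delta|\le\delta$ on $T$ and $|\Delta|\le2$ on the whole line. Using (11) with $y=J$,

$$
\Bigl|\int\Psi_j\,d\sigma\Bigr|\le C2^{-j/2}\delta+C2^{-j}e^{-2J}.
$$

Summing over $j$ completes the proof. ∎

### 4.2 A Müntz–Jackson theorem with an exact constant

The functions $v^t(1-v)^{1-t}$ are the integrands of the Hellinger integrals, written in terms of the posterior probability $v$. Section 2 determines how well they approximate other functions of $v$.

**Corollary 4.2 (Approximation by Hellinger integrands).**
*Uniformly over finite sets $T\subset(0,1)$, as $S(T)\to\infty$,*

$$
\sup_{f\in\mathcal F}\ \inf_{(c_t)}\ \max_{0\le v\le1}\Bigl|v(1-v)f(v)-\sum_{t\in T}c_t\,v^t(1-v)^{1-t}\Bigr|\sim\frac{\pi^2}{32\log S(T)}.
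$$

*Proof.* In the variable $w$, we have $v(1-v)=\frac14\operatorname{sech}^2(w/2)$ and $v^t(1-v)^{1-t}=\frac12e^{(t-1/2)w}\operatorname{sech}(w/2)$. By duality in $C_0(\mathbb R)$, the infimum equals the supremum of $\int v(1-v)f\,d\mu$ over measures $\mu$ of total variation at most one that annihilate the approximating functions.

Substitute $\sigma=2\operatorname{sech}(w/2)\,\mu$. The left side becomes half the supremum of $\mathrm{CE}(\sigma)$ over the measures in Lemma 2.3(a). Propositions 2.4 and 2.5 bound this supremum from above and below. ∎

## 5. Discussion

The Turing–Good identities at real exponents characterize calibration, but the characterization is extremely unstable. The table lists the worst-case resources needed to exclude an error $\epsilon\to0$ within $\mathcal T$.

| Resource | Real exponents | Half-order line |
|---|---|---|
| Exactly verified identities | $\exp\{(1+o(1))\pi^2/(16\epsilon)\}$ | order $1/\epsilon$ |
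| Draws per model | $\exp\exp\{(1+o(1))\pi^2/(16\epsilon)\}$ | order $1/\epsilon^2$ |

**Implications for Bayes factor workflows.** The two parts of an exponent have different roles. The real part governs variance, and Okada's (2026) choice of $\frac12$ loses only a constant factor in Theorem 4.1. The imaginary part governs the scale on which errors can be seen. Adding further real exponents to a half-order check does little in the worst case, whereas Algorithm 1 reaches the optimal rate with the same simulations.

**Limitations and open directions.** First, these are worst-case results. A simple fault, such as a constant multiplicative error, is visible at one real exponent. Second, the asymptotics converge slowly, so explicit examples such as Section 3.1 are the better guide at practical budgets. Third, Theorem 3.2 concerns separate, nonrandom tolerances. It does not cover data-dependent tolerances or linear combinations of discrepancies, although the workflows of Theorem 2.6(i) give every linear combination of the checked discrepancies mean zero. The sharp constant for complex exponents remains open.

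**Concluding perspective.** A calibrated evaluator can still discard information, and no check of its outputs alone can reveal this. Subject to that limit, the Turing–Good identities give a complete diagnostic at the parametric rate when they are used along the whole half-order line.

## References

Akhiezer, N. I. (1956). *Theory of Approximation*. Ungar.

Bizeul, P. and Klartag, B. (2025). Polynomial approximation in $L^2$ of the double exponential via complex analysis. arXiv:2502.07448.

Błasiok, J., Gopalan, P., Hu, L. and Nakkiran, P. (2023). A unifying theory of distance from calibration. *Proceedings of STOC*. arXiv:2211.16886.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Freud, G., Giroux, A. and Rahman, Q. I. (1978). Sur l'approximation polynomiale avec poids $\exp(-|x|)$. *Canadian Journal of Mathematics* 30.

Good, I. J. (1985). Weight of evidence: a brief survey. In *Bayesian Statistics 2*. North-Holland.

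Kakade, S. M. and Foster, D. P. (2008). Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences* 74.

Koehler, F. and Wu, B. (2025). Constructive approximation under Carleman's condition, with applications to smoothed analysis. arXiv:2512.04371.

Kumar, A., Sarawagi, S. and Jain, U. (2018). Trainable calibration measures for neural networks from kernel mean embeddings. *Proceedings of ICML*.

Lubinsky, D. S. (2006). Jackson and Bernstein theorems for the weight $\exp(-|x|)$ on $\mathbb R$. *Israel Journal of Mathematics* 153.

Modrák, M., Stroppel, S. and Bürkner, P.-C. (2025). Simulation-based validation of Bayes factor computation. arXiv:2508.11814.

Newman, D. J. (1974). A general Müntz–Jackson theorem. *American Journal of Mathematics* 96.

Newman, D. J. (1976). Derivative bounds for Müntz polynomials. *Journal of Approximation Theory* 18.

Okada, K. (2026). Optimality of the half-order exponent in the Turing–Good identities for Bayes factors. arXiv:2602.19838.

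Sekulovski, N., Marsman, M. and Wagenmakers, E.-J. (2024). A Good check on the Bayes factor. *Behavior Research Methods* 56.

Stieltjes, T. J. (1894). Recherches sur les fractions continues. *Annales de la Faculté des Sciences de Toulouse* 8.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* 60.
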